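# Exact Aggregation of Synchronized Power Systems with Few Loops in the Bus Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossless nonlinear power systems that are synchronized with respect to a partition into clusters of identical generators. Merging the generator buses of each cluster gives an exact reduced model, but can create arbitrarily many loops. We ask how many of them are needed. First, we show that a radial system, with equal generator reactances in each cluster, is weakly synchronized if and only if its entire network folds onto a tree with one leaf per cluster. This tree is a radial exact equivalent with positive reactances. Next, we show that a strongly synchronized system has an exact equivalent on a subgraph of its own bus network. Finally, a weakly synchronized system with $g\ge1$ independent loops has an exact equivalent with at most $33g-32$ loops, if lines that lie on no cycle may have negative reactance. The linear growth in $g$ cannot be improved.

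## I. Introduction

The bus network of a power system is sparse, and often it is a tree. Kron reduction replaces it by an all-to-all coupling of the generators [2]. Mlinarić et al. [1] proved that clusters of generators and their buses stay synchronized when the clusters form an equitable partition for this dense coupling. They obtained an exact reduced model by merging the generator buses of each cluster.

Their criterion says nothing directly about the non-generator buses, and their model retains all of them. A cluster may be scattered over the network, so merging it closes new loops. A radial system with $n$ generators and $k$ clusters can acquire up to $n-k$ of them.

Here we ask whether these loops are inherent in the aggregated dynamics. For radial systems they never are, and we describe all synchronized radial systems. For meshed systems we bound the number of loops independently of $n$ and $k$, allowing negative reactances on lines that lie on no cycle. The two results resemble Lüroth's theorem and the Riemann–Hurwitz inequality for algebraic curves.

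The closest earlier result is the radialization of Mokhtari et al. [3], which recovers a tree from the Kron reduction of a tree by reinserting buses. The topology-preserving reductions in [3]–[5] eliminate nodes or merge neighboring ones. They do not address the merging of distant generators. Equitable partitions [6] and harmonic morphisms [7]–[10] give exact quotients once a partition or map of *all* nodes is supplied. In our setting only the generators are partitioned, and a reduced matrix can have symmetries that the graph lacks [11]. For radial systems we prove that a harmonic morphism must nevertheless exist.

Section II fixes the model. Sections III and IV treat radial and meshed systems, and Section V gives two examples.

## II. System Description

We use the model of [1]. Generator $i\in\{1,\dots,n\}$ has voltage $\mathbf E_i=E_ie^{\imath\delta_i}$ and is joined to bus $i$ by a reactance $\chi_i>0$. Bus $v$ has voltage $\mathbf V_v=V_ve^{\imath\theta_v}$. The bus network is connected and has line reactances $\chi_{vw}>0$. Its Laplacian $L$, with weights $\chi_{vw}^{-1}$, is split into blocks by generator buses $\mathcal G$ and non-generator buses $\overline{\mathcal G}$. With $L_{\rm D}=\operatorname{diag}(\chi_i^{-1})$, the equations are

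$$
M_i\ddot\delta_i+D_i\dot\delta_i=f_i-\frac{E_iV_i}{\chi_i}\sin(\delta_i-\theta_i),\qquad
\begin{bmatrix}L_{\rm D}(\mathbf E-\mathbf V_{\mathcal G})\\0\end{bmatrix}
=L\begin{bmatrix}\mathbf V_{\mathcal G}\\ \mathbf V_{\overline{\mathcal G}}\end{bmatrix}.
\tag{1}
$$

Put $\Lambda=L_{11}-L_{12}L_{22}^{-1}L_{12}^{\mathsf T}$ and $\Gamma=L_{\rm D}(L_{\rm D}+\Lambda)^{-1}L_{\rm D}$. Kron reduction gives

$$
M_i\ddot\delta_i+D_i\dot\delta_i=f_i-\sum_jE_iE_j\Gamma_{ij}\sin(\delta_i-\delta_j),\qquad L_{\rm D}\mathbf V_{\mathcal G}=\Gamma\mathbf E.
\tag{2}
$$

The number of *loops* of a connected graph is $\#\text{edges}-\#\text{nodes}+1$. The system is *radial* if its bus network has no loops.

Fix a partition of the generators into $k\ge2$ clusters of sizes $n_1,\dots,n_k$, with indicator matrix $P\in\mathbb R^{n\times k}$. **Throughout, $M_i$, $D_i$, $f_i$ and $E_i$ are constant on each cluster.**

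The system is *weakly synchronized* if $\delta(t)$ and $\mathbf V_{\mathcal G}(t)$ are constant on clusters whenever $\delta(0)$ and $\dot\delta(0)$ are. By [1, Theorem 11], this holds if and only if

$$
\chi_i\text{ is constant on clusters}\quad\text{and}\quad\Gamma\operatorname{Im}P\subseteq\operatorname{Im}P.
\tag{3}
$$

It is *strongly synchronized* if the analogous property holds separately for each pair in a cluster. Then it is weakly synchronized, and $\Lambda$ is invariant under permutations within clusters [1, Theorem 10 and Lemma 15].

**Definition 1.** An *exact equivalent* of a weakly synchronized system is a system of the form (1) with $k$ generators, such that:

1. its generator data are $P^{\mathsf T}MP$, $P^{\mathsf T}DP$, $P^{\mathsf T}f$, the cluster amplitudes, and $\widehat L_{\rm D}=P^{\mathsf T}L_{\rm D}P=\operatorname{diag}(\widehat\chi_a^{-1})$;
2. its algebraic equations are uniquely solvable and give (2) with the matrix $\widehat\Gamma=P^{\mathsf T}\Gamma P$.

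It is *inductive* if all its reactances are positive. It is *compensated* if negative reactances are allowed on lines that lie on no cycle.

Summing (2) over clusters shows that an exact equivalent reproduces $\delta(t)$ and $\mathbf V_{\mathcal G}(t)$ for all initial conditions that are constant on clusters. The reduced model of [1] is an inductive exact equivalent.

Our inductions need a larger class of objects. A *network* is a finite connected graph with positive edge reactances and some distinguished leaves, called *terminals*. The other nodes are buses, and edges between buses are lines. Each edge is viewed as an interval whose length is its reactance. A *state* is a real voltage function, affine on edges, that satisfies Kirchhoff's current law at the buses. We write $j_i(\varphi)$ for the current entering at terminal $i$.

We use the following standard facts.

- Terminal voltages determine a unique state.
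- Any two states satisfy reciprocity: $\sum_i\varphi(i)j_i(\psi)=\sum_i\psi(i)j_i(\varphi)$.
- The maximum principle holds. Thus each component of $\{\varphi>0\}$ contains a terminal, and a nonzero state with nonnegative terminal voltages is positive at every non-terminal point.

Give each terminal a *color* $a\in\{1,\dots,k\}$ and a *weight* $m_i>0$, with the weights of each color summing to one. For $y\in\mathbb R^k$, let $\varphi_y$ be the state with voltage $y_a$ at all terminals of color $a$.

**Definition 2.** The network is *equitable* if for each $y$ there is $J\in\mathbb R^k$ such that $j_i(\varphi_y)=m_iJ_a$ for every terminal $i$ of color $a$.

We then write $J=Yy$. The matrix $Y$ is symmetric, its kernel consists of the constants, and its off-diagonal entries are negative. We call $d_i=m_i\chi_i$ the *depth* of terminal $i$, where $\chi_i$ is the reactance of its edge. The node $v$ adjacent to $i$ satisfies

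$$
\varphi_y(v)=y_a-d_iJ_a.
\tag{4}
$$

For $k\ge3$, two colors $a,b$ are *twins* if, for some $y\neq0$, both $y$ and $Yy$ are supported in $\{a,b\}$. Equivalently, rows $a$ and $b$ of $Y$ are proportional outside columns $a$ and $b$.

A power system defines a network whose terminals are the generators, colored by cluster and weighted by $1/n_a$. If $\chi_i$ is constant on clusters, (3) says exactly that this network is equitable. In that case $Y=\widehat L_{\rm D}-\widehat\Gamma$ and $d_i=\widehat\chi_a$.

A *realization* of $Y$ is a network with one terminal per color whose terminal currents are $Yy$. In a *signed* realization, edges on no cycle may have any real reactance, with voltage drop equal to reactance times current. The currents on such edges are fixed by the terminal currents. Hence the states still form a $k$-dimensional space and are determined by $y$.

A signed realization gives a compensated exact equivalent as follows. Split the edge at terminal $a$ into $\widehat\chi_a$ and a remainder, place generator bus $a$ at the split, and contract lines of zero reactance. The generator buses stay distinct, since their voltages form the vector $\widehat L_{\rm D}^{-1}\widehat\Gamma y$ and $\widehat\Gamma$ is positive definite.

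The equivalent is inductive if the realization is unsigned and the edge at each terminal $a$ has reactance at least $\widehat\chi_a$. This includes the single edge realizing $Y$ when $k=2$, whose reactance exceeds $\widehat\chi_1+\widehat\chi_2$ because $\det\widehat\Gamma>0$.

## III. Aggregation of Radial Systems

Let $N$ be the network of a power system, and let $T$ be a tree with positive edge lengths and leaves $1,\dots,k$. A continuous piecewise affine map $N\to T$ has a nonnegative *speed* in each direction at each point.

**Definition 3.** Such a map $\pi$ is a *folding* if the following hold.

1. Each generator of cluster $a$ is sent to leaf $a$, and the speed there is $1/n_a$.
2. Every other point $x$ is sent to a non-leaf. The total speed of the directions at $x$ that are sent into a given direction at $\pi(x)$ is the same for all directions at $\pi(x)$.

The balance condition is that of a harmonic morphism of metric graphs [9], with real instead of integer speeds. The main result of this section is the following.

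**Theorem 4.** *Let the system (1) be radial, with $\chi_i$ constant on clusters.*

1. *It is weakly synchronized if and only if it admits a folding $\pi:N\to T$.*
2. *In that case $T$ can be chosen to be an inductive radial exact equivalent with at most $k-2$ non-generator buses. Along each synchronized solution, every original bus $v$ has the voltage of the point $\pi(v)$ of $T$.*

**Remark 5.** Synchronization of the generators thus forces the whole network to repeat the voltages of a single tree. The original tree need not have any symmetry, and $\pi(v)$ may lie inside a line.

The proof consists of two propositions. The auxiliary Lemmas 15–18 are in the Appendix.

Let $a,b$ be twins. By Lemma 16 there are $p,q>0$ such that $z=pe_a-qe_b$ satisfies $Yz=e_a-e_b$, and

$$
\lambda(y):=y_a-pJ_a=y_b-qJ_b\quad\text{for all }y.
\tag{5}
$$

Put $\psi=\varphi_z$, so that $-q\le\psi\le p$. The first step is a Wronskian argument of Sturm type.

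**Proposition 6.** *If the equitable network is a tree, then for all $y$,*

$$
\varphi_y=\lambda(y)+J_a\psi\ \text{ on }\{\psi>0\},\qquad
\varphi_y=\lambda(y)-J_b\psi\ \text{ on }\{\psi<0\}.
\tag{6}
$$

*Proof.* Let $\varphi=\varphi_y-\lambda(y)$. The quantity $W=\varphi\psi'-\psi\varphi'$ is constant on each oriented edge, and its outgoing values at any bus sum to zero.

At a terminal of color $a$ we have $(\varphi,\varphi')=J_a(p,-m_i)=J_a(\psi,\psi')$. At a terminal of color $b$ we have $(\varphi,\varphi')=-J_b(\psi,\psi')$. At the other terminals, $\psi=\psi'=0$. Thus $W$ is a flow without sources on a tree, so $W=0$.

It follows that $\varphi/\psi$ is constant on each component of $\{\psi\ne0\}$. A positive component contains a terminal of color $a$, where the ratio is $J_a$. A negative component contains one of color $b$, where it is $-J_b$. ∎

**Proposition 7.** *Let $N$ be an equitable tree. Then $Y$ has a realization $T$ that is a tree with no buses of degree one or two, and there is a map $\pi:N\to T$ with*

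$$
\varphi_y=\widehat\varphi_y\circ\pi\quad\text{for all }y,
\tag{7}
$$

*where $\widehat\varphi_y$ denotes the states of $T$.*

*Proof.* We use induction on $k$. For $k=2$, take a single edge and use the maximum principle.

Let $k\ge3$. By Lemmas 16 and 17, there are twins $a,b$. Declare the terminals of color $b$ to be buses. This gives an equitable tree $N'$ whose color-constant states are the $\varphi_y$ with $J_b=0$. Let $T'$ and $\pi'$ be given by induction.

*Construction of $T$.* Choose a boundary point $x_0$ of $\{\psi>0\}$. By (6), its voltage is $y_a-pJ_a$. By Lemma 18, the point $w=\pi'(x_0)$ lies on the edge of terminal $a$, at distance $p$ from it.

The point $x_0$ is not a terminal of $N'$, since $\psi$ vanishes identically near terminals of colors other than $a,b$. So the state of $N'$ with terminal data $e_a$ is positive at $x_0$. Hence $w$ is not a terminal either.

Attach a terminal $b$ to $w$ by an edge of length $q$, and call the result $T$. Let $\widehat\psi$ be the state of $T$ that carries unit current from $a$ to $b$ and vanishes at $w$. Its terminal voltages are $z$.

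Each state of $T'$ extends by a constant along the new edge, and (5) shows that it then has the correct voltage at $b$. The vectors $y$ with $J_b=0$, together with $z$, span $\mathbb R^k$. Therefore $T$ realizes $Y$.

*Construction of $\pi$.* If $\psi(x)>0$, send $x$ to the point at distance $\psi(x)$ from $w$ toward $a$. If $\psi(x)<0$, send it to the point at distance $-\psi(x)$ from $w$ toward $b$. In both cases, (7) is (6).

If $\psi(x)=0$, put $\pi(x)=\pi'(x)$. Then (7) holds at $x$ when $J_b=0$. It remains to check it for $y=z$, that is, to show $\widehat\psi(\pi'(x))=0$.

Choose a third color $c$, and let $\tau$ be the state $\varphi_y$ with $J=e_a-e_c$ and $\lambda(y)=0$. The corresponding state of $T'$ is positive exactly at distance less than $p$ from $a$. This is also the part of $T'$ where $\widehat\psi\ne0$. So it suffices to prove $\{\tau>0\}\subseteq\{\psi>0\}$.

By the description of the state on $T'$ and by (5), the only terminals of $N$ with $\tau>0$ have color $a$. Each component of $\{\tau>0\}$ contains such a terminal. Let $U$ be the component of $\{\psi>0\}$ containing the same terminal. By (6), $\tau=\psi$ on $U$, so $\tau$ vanishes on the boundary of $U$. The two components therefore coincide. ∎

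*Proof of Theorem 4.* Suppose the system is weakly synchronized, and take $T$ and $\pi$ from Proposition 7. The map $(\widehat\varphi_{e_a})_a:T\to\mathbb R^k$ is piecewise affine, and it is injective by Lemma 18. So (7) makes $\pi$ continuous and piecewise affine.

Comparing terminal voltages and currents gives the first condition of Definition 3. At any other point $x$, all $\varphi_{e_a}(x)$ are positive, so $\pi(x)$ is not a leaf.

Let $\sigma_r$ be the total speed at $x$ into direction $r$ at $\pi(x)$, and let $I_r$ be the current of $\widehat\varphi_y$ in that direction. Kirchhoff's law at $x$ reads

$$
\sum_r\sigma_rI_r=0.
\tag{8}
$$

Every direction leads to a terminal, so $(I_r)$ ranges over all vectors with zero sum. Hence (8) holds for all $y$ if and only if the $\sigma_r$ are equal. Thus $\pi$ is a folding.

Conversely, given a folding, (8) shows that each $\widehat\varphi_y\circ\pi$ is a state. Its terminal voltages and currents are constant on clusters, so (3) holds.

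For part 2, (4) and Lemma 18 show that the edge of $T$ at terminal $a$ has length at least $\widehat\chi_a$. So $T$ gives an inductive equivalent. A tree with $k$ leaves has at most $k-2$ branch points. The claim about voltages is (7) for the real and imaginary parts of the generator voltages. ∎

This gives an obstruction that depends on the topology alone.

**Corollary 8.** *In a weakly synchronized radial system, fix a line and let $x_a$ be the fraction of cluster $a$ on one side of it. Then $x_1,\dots,x_k$ take at most two distinct values.*

*Proof.* The line carries the current $\sum_ax_aJ_a$. A segment of it is mapped at some speed $\sigma$ into an edge of $T$. So the current also equals $\sigma\sum_{a\in S}J_a$, where $S$ is the set of leaves on one side of that edge. This holds for all $J$ with zero sum, so $x-\sigma\mathbb 1_S$ is constant. ∎

## IV. Aggregation of Meshed Systems

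We now allow loops, and begin with strong synchronization. The tool here is Doob's $h$-transform [12].

**Theorem 9.** *A strongly synchronized system has an inductive exact equivalent whose bus network is a subgraph of the original one, with new reactances. Its generator buses can be any representatives $r_1,\dots,r_k$ of the clusters.*

*Proof.* Let $h_b\ge0$ be the function on the buses that equals $n_b$ at $r_b$, vanishes at the other generator buses, and satisfies $(Lh_b)_v=0$ for $v\in\overline{\mathcal G}$. Put $h=\sum_bh_b$. Keep the buses with $h>0$, and give each line $vw$ between them the reactance $\chi_{vw}/(h(v)h(w))$. By the maximum principle, each kept bus is connected to a representative.

Since $h_b$ vanishes wherever $h$ does, the new Laplacian $L'$ satisfies

$$
\bigl(L'(h_b/h)\bigr)_v=h(v)(Lh_b)_v-h_b(v)(Lh)_v.
$$

This is zero at non-generator buses. At $r_a$ with $a\ne b$, it equals $n_an_b\Lambda_{r_ar_b}$, which is $(P^{\mathsf T}\Lambda P)_{ab}$ by the invariance of $\Lambda$.

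The function $h_b/h$ restricts to $e_b$ on the representatives, and Laplacians have zero row sums. So the Kron reduction of $L'$ is $P^{\mathsf T}\Lambda P$. This matrix is irreducible, hence the subgraph is connected.

Finally, for $\mathbf E=P\widehat{\mathbf E}$ the original system has $\mathbf V_{\mathcal G}=P\widehat{\mathbf V}$. Multiplying $(L_{\rm D}+\Lambda)P\widehat{\mathbf V}=L_{\rm D}P\widehat{\mathbf E}$ by $P^{\mathsf T}$ shows that the new system has the same $\widehat{\mathbf V}$. ∎

Under weak synchronization, one generator no longer represents the individual couplings of its cluster. The main result of this section is that the number of loops can still be controlled.

**Theorem 10.** *A weakly synchronized system with $g\ge1$ loops has a compensated exact equivalent with at most $33g-32$ loops. If $k\ge4$ and no two clusters are twins, this equivalent can be chosen inductive.*

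**Remark 11.** After non-generator buses of degree at most two are removed, the equivalent has $O(k+g)$ buses and lines.

Linear growth in $g$ is necessary, even for singleton clusters. A complete bus network on $n$ generator buses has $g=\binom{n-1}2$, and $\Gamma$ determines its $\binom n2$ line reactances. A realization with $\widehat g$ loops and no buses of degree at most two has at most $2n-3+3\widehat g$ edges. Its response is rational in their reactances. Comparing dimensions, generic reactances require $\widehat g\ge(n-2)(n-3)/6\sim g/3$.

Twins will be removed by Lemma 16. So, until the proof of the theorem, assume that $k\ge4$ and that there are no twins. By Lemma 17 we may take the network to be *reduced*:

- the graph is simple, and every bus has degree at least three, counting terminal edges;
- each bus carries at most one terminal;
- adjacent buses do not carry terminals of the same color.

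A bus $v$ with a terminal is *colored*. It inherits the color $\kappa(v)$, weight $m(v)$ and depth $d(v)$ of that terminal. Let $\deg v\ge2$ be the number of lines at $v$. Every bus with $\deg v=2$ is colored. Call such a bus *ordinary* if both its neighbors $v^\pm$ are colored too.

Let $v$ be ordinary, and let $c^\pm$ be the inverse reactances of its lines. There is a state with voltage $1$ at $v$ and $0$ at all other buses. Its terminal currents are $c^-+c^+$ at $v$, $-c^\pm$ at $v^\pm$, and zero elsewhere.

Averaging this state by Lemma 15 gives a nonzero pair $(y,Yy)$ supported on the colors of $v^-,v,v^+$. These three colors are distinct, since there are no twins. Put $\psi_v=\varphi_y$. Its terminal currents are positive on color $\kappa(v)$, negative on the colors $\kappa(v^\pm)$, and zero otherwise. By (4), for any colored bus $w$,

$$
\psi_v(w)=
\begin{cases}
m(v)+(c^-+c^+)\bigl(d(v)-d(w)\bigr),&\kappa(w)=\kappa(v),\\
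c^\pm\bigl(d(w)-d(v^\pm)\bigr),&\kappa(w)=\kappa(v^\pm),\\
0,&\text{otherwise.}
\end{cases}
\tag{9}
$$

In particular, $\psi_v(v)=m(v)$ and $\psi_v(v^\pm)=0$. In the last case of (9) we call $w$ *foreign* to $v$. A foreign bus has zero voltage and zero terminal current in $\psi_v$.

A *run* is a non-backtracking walk through ordinary buses. We first show that a repeated color on a run determines all of $Y$.

**Proposition 12.** *If some run repeats a color, then $Y$ has a realization with one loop. The reactance at each of its terminals is the depth of some terminal of that color.*

*Proof.* Take a shortest such run $v_1,\dots,v_{s+1}$, and let $v_0$ and $v_{s+2}$ be the next buses at its ends. Write $\kappa_r,m_r,d_r,\psi_r$ for the quantities of $v_r$, and $c_r$ for the inverse reactance of $v_rv_{r+1}$. Then $\kappa_{s+1}=\kappa_1$, and $S=\{\kappa_1,\dots,\kappa_s\}$ has $s\ge3$ elements.

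*The run continues in $S$.* Suppose $\kappa_{s+2}\notin S$. Then $\psi_2$ vanishes at $v_s$ and $v_{s+2}$, and its terminal current at $v_{s+1}$ is negative. Kirchhoff's law gives $\psi_2(v_{s+1})<0$, so $d_{s+1}<d_1$ by (9). Symmetrically, $\kappa_0\notin S$ implies $d_1<d_{s+1}$.

These cannot both hold. After reversing the run if necessary, $\kappa_{s+2}=\kappa_t\in S$. Since $\kappa_s,\kappa_{s+1},\kappa_{s+2}$ are distinct, $2\le t\le s-1$.

*The set $S$ contains all colors.* For $2\le r\le s$ with $r\ne t$, (9) shows that $\psi_r$ is the only one of $\psi_2,\dots,\psi_{s+1}$ that is nonzero at $v_r$. So a linear dependence among these states can involve only $\psi_t$ and $\psi_{s+1}$. The signs of their currents show that these two are not proportional.

We thus have $s$ independent states whose vectors $y$ and $J$ are supported in $S$. The vectors $J$ have zero sum, so they span at most $s-1$ dimensions. Some combination is therefore a nonzero constant state with $y$ supported in $S$. Hence $s=k\ge4$.

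*The ring.* The state $\psi_2$ vanishes at $v_{k-1}$, and $v_k$ is foreign to $v_2$. Kirchhoff's law at $v_k$ gives $\psi_2(v_{k+1})=0$, so $d_{k+1}=d_1$.

For $2\le r\le k-1$, the bus $v_{r+2}$ is foreign to $v_r$. Kirchhoff's law for $\psi_r$ at $v_{r+1}$ then reads $c_rm_r=c_rm_{r+1}$. So $m_2=\dots=m_k=:m$.

Form a ring of buses $w_1,\dots,w_k,w_{k+1}=w_1$, with inverse reactance $c_r/m$ on $w_rw_{r+1}$. Attach a terminal of color $\kappa_r$ to $w_r$ by the reactance $d_r$. For $2\le r\le k$, the state with voltage $m$ at $w_r$ and zero at the other buses has the same data $(y,J)$ as $\psi_r$. These states and the constants span all states of the ring, so it realizes $Y$. ∎

Call a bus *deep* if it is the middle of a run of nine buses. Next we show that deep buses of one color have identical surroundings.

**Proposition 13.** *Suppose no run repeats a color. Then two deep buses of the same color have the same depth, and their neighbors can be matched so that colors and depths agree.*

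*Proof.* Let $v_{-4},\dots,v_4$ be a run, and let $w$ be any ordinary bus with $\psi_w(v_0)\ne0$. At most three buses of the run are not foreign to $w$, and $v_0$ is one of them. By Kirchhoff's law, if $\psi_w$ vanishes at one neighbor of a foreign bus of the run, it vanishes at the other.

Consequently, each of $\{v_1,v_2\}$ and $\{v_{-1},v_{-2}\}$ contains a bus that is not foreign. So $v_{\pm3}$ and $v_{\pm4}$ are foreign, which gives $\psi_w(v_{\pm2})=0$. Neither of $v_{\pm1}$ can now be foreign, because $\psi_w(v_0)\ne0$. Hence $v_{\pm2}$ are foreign, and $\psi_w(v_{\pm1})=0$.

The terminal currents at $v_1$ and $v_{-1}$ therefore have the same sign. So their colors are those of the two neighbors of $w$, and $\kappa(v_0)=\kappa(w)$. By (9), their depths also equal those of the neighbors of $w$.

Now let $u$ be a deep bus with $\kappa(u)=\kappa(v_0)$. Its neighbor $u^+$ is ordinary and has another color, so $\psi_{u^+}(v_0)=0$ by what we just proved. By (9), $d(v_0)=d(u)$. Then $\psi_u(v_0)=m(u)\ne0$, and the argument above applies with $w=u$. ∎

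**Proposition 14.** *Suppose the reduced network has $g$ loops and no run repeats a color. Then $Y$ has a realization with at most $33g-32$ loops. The reactance at each of its terminals is the least depth of that color.*

*Proof.* If $g=1$, the buses form a cycle, and a run around it repeats a color. So $g\ge2$.

Let $B$ be the set of buses with $\deg v\ge3$. From $\sum_v(\deg v-2)=2g-2$ we get $|B|\le2g-2$ and $\sum_{v\in B}\deg v\le6g-6$. Every bus at least six lines away from $B$ is deep. So the number $\nu$ of colored buses that are not deep satisfies

$$
\nu\le(2g-2)+5(6g-6)=32(g-1).
$$

Identify buses of equal color and depth, and merge parallel lines. By (4), identified buses have equal voltages in every $\varphi_y$.

For a color $a$, let $t_1<t_2<\cdots$ be its depths and $\mu_1,\mu_2,\dots$ the total weights at these depths. Replace its terminals by a single terminal and a path from it through the corresponding buses, in order of depth. Give the $r$th edge of the path the reactance

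$$
\frac{t_r-t_{r-1}}{\mu_r+\mu_{r+1}+\cdots},\qquad t_0=0.
$$

By (4), this path delivers the current $\mu_rJ_a$ to its $r$th bus. So every $\varphi_y$ remains a state, and we have a realization of $Y$.

To count its loops $\widehat g$, contract each new path to a node. By Proposition 13, all deep buses of one color together contribute at most two lines to that node. Each other bus $v$ contributes at most $\deg v$ lines to its node. Summing degree minus two over the contracted graph gives

$$
2\widehat g-2\le\sum_v(\deg v-2)+2\nu=2g-2+2\nu.
$$

Hence $\widehat g\le33g-32$. ∎

*Proof of Theorem 10.* Fix $g\ge1$. We show by induction on $k$ that an equitable network with at most $g$ loops has a signed realization with at most $33g-32$ loops.

For $k=2$, one edge suffices. If there are twins, Lemma 16 reduces the claim to $k-1$ colors. Otherwise $k\ge4$, and we apply Lemma 17 followed by Proposition 12 or 14.

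If the power system itself has $k\ge4$ and no twins, only this last step is used. The realization is then unsigned, and the reactance at terminal $a$ is at least $\widehat\chi_a$. So the equivalent is inductive. ∎

## V. Illustrative Examples

First consider a radial system with clusters $\{1,2\}$, $\{3,4\}$, $\{5,6,7\}$ and non-generator buses $8,\dots,11$. Let $\chi_1=\dots=\chi_4=2$ and $\chi_5=\chi_6=\chi_7=3$. The lines are

$$
\chi_{1,8}=\chi_{3,8}=\chi_{2,11}=\chi_{4,11}=\chi_{8,9}=2,\qquad
\chi_{5,9}=\chi_{9,10}=6,
$$
$$
\chi_{6,10}=\chi_{7,10}=3,\qquad \chi_{10,11}=4.
$$

This system folds onto a star with line reactances $1,1,3$ and $\widehat\chi_a=1$. Buses 8 and 11 go to the center. Buses 9 and 10 go to the third line, at distances 1 and 2 from the center.

By Theorem 4 the system is weakly synchronized, although no graph symmetry moves generator 5. Merging the generator buses gives seven buses and three loops, while the star has four buses and no loop. The line between buses 9 and 10 cuts off the fractions $\frac12,\frac12,\frac13$, in agreement with Corollary 8.

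The second example shows that Theorem 10 cannot be obtained by merging buses with identical voltages. Take a ring of $3\ell$ non-generator buses $u_j$, and distinct positive integers $s_j$, with indices modulo $3\ell$. Give $u_ju_{j+1}$ the reactance $1/(s_js_{j+1})$. Attach $s_{j-1}+s_j+s_{j+1}$ generator buses to $u_j$, each by a line of reactance $2-1/s_j$. Their generators have $\chi_i=1$ and belong to cluster $a\equiv j\pmod 3$.

For $z_1+z_2+z_3=0$, assign the voltage $z_a/s_j$ to $u_j$. The net current from $u_j$ into the ring is then $(s_{j-1}+s_j+s_{j+1})z_a$. So each generator of cluster $a$ supplies the current $z_a$ at the voltage $3z_a$. The system is therefore weakly synchronized and equivalent to a star. However, no two ring buses have identical voltages, and merging the generator buses turns one loop into $3\ell-2$.

## VI. Conclusions

For lossless systems with identical generators in each cluster, we related exact aggregation to the topology of the bus network. Weak synchronization of a radial system is a folding of trees, and it yields an inductive radial equivalent. Strong synchronization yields an inductive equivalent on a subgraph of any bus network. Weak synchronization with $g\ge1$ loops yields a compensated equivalent with at most $33g-32$ loops.

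We have not optimized the constant 33. We also do not know whether a bound depending only on $g$ holds for inductive equivalents of meshed systems with twin clusters.

## Appendix

**Lemma 15.** *Let $\varphi$ be any state of an equitable network. Put $y_a=\sum m_i\varphi(i)$ and $J_a=\sum j_i(\varphi)$, summing over the terminals of color $a$. Then $J=Yy$.*

*Proof.* Reciprocity for $\varphi$ and $\varphi_x$ gives $x^{\mathsf T}J=y^{\mathsf T}Yx$ for all $x\in\mathbb R^k$. ∎

The next lemma adapts the familiar removal of one of two sibling leaves in the reconstruction of tree metrics [13].

**Lemma 16.** *Let $N$ be equitable with $k\ge3$. If $k=3$, any two colors are twins. For twins $a,b$, the following hold.*

1. *There are $p,q>0$ such that $z=pe_a-qe_b$ satisfies $Yz=e_a-e_b$, and (5) holds.*
2. *Declaring the terminals of color $b$ to be buses gives an equitable network $N'$. Its color-constant states are the $\varphi_y$ with $J_b=0$.*
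3. *A signed realization for $N'$ extends to one for $N$ with the same number of loops.*

*Proof.* For $k=3$, solve $Yy=e_a-e_b$ and subtract the third entry from $y$.

For twins, the vector in the definition is nonconstant, so it can be scaled to satisfy $Yz=e_a-e_b$. Then $p+q=z^{\mathsf T}Yz>0$. For a third color $c$ we have $pY_{ca}=qY_{cb}$, so $p,q>0$. Equation (5) is the identity $y^{\mathsf T}Yz=z^{\mathsf T}Yy$.

Part 2 holds because $Y_{bb}>0$, so $y_b$ can be chosen uniquely to make $J_b=0$.

For part 3, turn terminal $a$ of the realization into a bus. Join it by the reactance $-p$ to a new bus $w$, and join $w$ to new terminals $a$ and $b$ by $p$ and $q$. Given $y$, the vector $y'=y+J_bz$ has $J'_b=0$, $J'_a=J_a+J_b$ and $y'_a=y_a+pJ_b$. Use the state for $y'$ on the old part, and the voltage $\lambda(y)$ at $w$. Since $\lambda(y)-y'_a=-p(J_a+J_b)$, this is a state with data $(y,J)$. ∎

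**Lemma 17.** *Let $N$ be equitable, with $k\ge4$ and no twins. Then there is a reduced equitable network with the same $Y$, no more loops, and no smaller least depth in any color. In particular, $N$ is not a tree.*

*Proof.* Delete self-loops and buses of degree one, and perform series and parallel reductions. In addition, suppose terminals $i,i'$ of one color are attached to equal or adjacent buses $v,v'$, with $d_i\le d_{i'}$. Replace them by one terminal at $v$, of weight $m_i+m_{i'}$ and depth $d_i$, and adjust the line as follows.

- If $d_i=d_{i'}$, identify $v$ and $v'$, contracting the line if there is one.
- If $d_i<d_{i'}$, then $v\ne v'$ by (4). Add $m_{i'}/(d_{i'}-d_i)$ to the inverse reactance of $vv'$.

By (4), every $\varphi_y$ remains a state with the same $J$. Each operation removes an edge, and none increases the number of loops or lowers a least depth. So the process stops.

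Terminals of different colors cannot share a bus. Otherwise, sending a current between them with all bus voltages zero would give twins by Lemma 15. The final network is therefore reduced. Each of its buses meets at least two lines, so it contains a cycle. ∎

**Lemma 18.** *Let $T$ be a realization that is a tree with no buses of degree one or two. Its states separate its points. A point with voltage $y_a-sJ_a$ for all $y$ lies on the edge of terminal $a$, at distance $s$ from that terminal.*

*Proof.* Any two points lie on a path between terminals, and a unit current along this path separates them.

Suppose $x$ is not on the edge of $a$, and let $w$ be the bus at the end of that edge. Some path between terminals other than $a$ passes through both $x$ and $w$. A unit current along it has $J_a=0$, so the voltage is $y_a$ at $w$ and different at $x$. Thus a point with voltage $y_a-sJ_a$ for all $y$ lies on the edge of $a$, and Ohm's law gives its distance. ∎
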